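# Nonexistence of multipliers and blow-up of adjoint states for optimal null controls of the heat equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider optimal control problems for the heat equation on a smooth bounded domain of any dimension, with the ending point constraint $y(T)=0$. The controls act on an open set $\omega$ which is not dense and whose boundary has measure zero. Our results hold for every nonzero initial datum. For the cost $\int_0^T(\beta\|y\|^2+\|u\|^2)dt$, $\beta\ge0$, without control constraint, we prove that the adjoint state satisfies $\kappa=\limsup_{t\uparrow T}(T-t)\ln\|\varphi(t)\|>0$. Hence no Lagrange multiplier exists, even in Sobolev spaces of negative order. If $\beta=0$, or if the uncontrolled region is connected, then $\kappa\ge\rho^2/4$, where $\rho$ is the largest distance to $\omega$. Equality holds when the uncontrolled region is an interior ball. Under the constraint $\|u(t)\|\le L\|y_0\|$, with $L$ above a threshold independent of $y_0$, Pontryagin's maximum principle with an $L^2$ multiplier fails. For time optimal null controls, its qualified form fails for every control bound, and for almost every bound there is no $L^2$ multiplier at all. We also prove the lower bound on $\kappa$ for Dirichlet boundary controls of minimal norm.

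**Key Words.** Heat equation, null controllability, ending point state constraint, Pontryagin's maximum principle, Lagrange multiplier, time optimal control.

## 1. Introduction

This paper asks whether the constraint $y(T)=0$ for the heat equation ever has a Lagrange multiplier. Let $\Omega\subset\mathbb R^n$, $n\ge1$, be a bounded connected open set with smooth boundary. Let $\omega\subset\Omega$ be a nonempty open set with characteristic function $\chi$. The norm and inner product of $L^2(\Omega)$ are written $\|\cdot\|$ and $(\cdot,\cdot)$. For $y_0\in L^2(\Omega)$ and $T>0$, the state equation is
$$
\begin{cases}\partial_ty-\Delta y=\chi u&\text{in }Q=\Omega\times(0,T),\\ y=0&\text{on }\partial\Omega\times(0,T),\\ y(0)=y_0&\text{in }\Omega.\end{cases}\tag{1.1}
$$
Given $\beta\ge0$ and $M\in(0,\infty]$, set $\mathcal K_M=\{u\in L^2(Q)\,;\,\|u(t)\|\le M\text{ a.e.}\}$ and consider
$$
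(P_M)\qquad\min_{u\in\mathcal K_M}J(u)=\frac12\int_0^T\big(\beta\|y\|^2+\|u\|^2\big)dt\quad\text{subject to (1.1) and }y(T)=0.
$$
For $\beta=0$ and $M=\infty$, the solution is the null control of minimal norm given by the Hilbert Uniqueness Method.

Let $(\bar y,\bar u)$ be the optimal pair. A nonzero pair $(\lambda,\mu)\in[0,\infty)\times L^2(\Omega)$ is called a *pair of multipliers* if the solution of
$$
\partial_t\varphi+\Delta\varphi=\lambda\beta\bar y\ \text{ in }Q,\qquad\varphi|_{\partial\Omega}=0,\qquad\varphi(T)=-\mu\tag{1.2}
$$
satisfies
$$
\int_0^T(\lambda\bar u-\chi\varphi,u-\bar u)\,dt\ge0,\qquad\forall\,u\in\mathcal K_M.\tag{1.3}
$$
Pontryagin's maximum principle, in its classical form, asserts that such a pair exists. It is *qualified* if $\lambda=1$ can be taken.

Wang and Yu [18] proved finite element error estimates for problems in which $y(T)$ must lie in a ball. Their analysis depends on a qualified maximum principle and on bounds for $\mu$. In their last section they turn to $(P_M)$ with $\beta=1$ and $M=L\|y_0\|$, where $L$ bounds the cost of null controls. They remark, without proof, that the qualified principle is in general unavailable there, and so they relax the constraint to $\|y(T)\|\le1/m$. This leaves open whether some class of good initial data admits a multiplier, and how singular the adjoint state is otherwise. We shall show, for large $L$ and for $M=\infty$, that the only good datum is zero.

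For internal controls we always assume:

**(A)** *The set $\mathcal O=\Omega\setminus\overline\omega$ is nonempty, and $\partial\omega$ has Lebesgue measure zero.*

The first part cannot be dropped. If $\omega=\Omega$, $\beta=0$ and $M=\infty$, an expansion in eigenfunctions gives a smooth multiplier for every $y_0$. Let $d(x)$ be the infimum of the lengths of paths in $\Omega$ from $x$ to $\omega$. We put $\rho=\sup_\Omega d$, and $\rho(G)=\sup_Gd>0$ for each connected component $G$ of $\mathcal O$.

There are two difficulties. First, the failure of an inequality in operator norm only yields a residual set of bad data, and in a general geometry there is no usable formula for the optimal control of a given datum. We use instead the behavior of the control at complex times. If the adjoint state grows slowly, the control is holomorphic in a full half-disc centered at $T$. Away from $\omega$, the state is then of Gevrey class two in this half-disc, and it is flat at $T$. This class is not quasianalytic on an interval, but it is in a half-disc. Hence the state vanishes in the uncontrolled region.

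Second, this is not yet a contradiction, since many null controlled trajectories are supported in $\omega$. We must show that none of them solves the optimality system. For this we split the trajectory into a stable and an unstable part, continue both beyond the control interval, and conclude by a positivity argument.

We can now describe the main results. Let $y_0\neq0$ be arbitrary. The problem $(P_\infty)$ has a unique adjoint state $\bar\varphi$ on $[0,T)$, and we prove that
$$
\kappa:=\limsup_{t\uparrow T}\,(T-t)\ln^+\|\bar\varphi(t)\|\tag{1.4}
$$
is positive. If $\beta=0$ or $\mathcal O$ is connected, then
$$
\kappa\ge\rho^2/4,
$$
with equality when $\Omega\setminus\omega$ is a closed ball (Theorem 4.1). If $M\ge L_*\|y_0\|$, where $L_*$ depends only on $\Omega,\omega,T,\beta$, then $(P_M)$ has no pair of multipliers (Theorem 5.1). A time optimal null control never has a qualified $L^2$ multiplier, and for almost every control bound it has no $L^2$ multiplier (Theorem 6.1).

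We do not settle $(P_M)$ for smaller $M$, or the exceptional null set of bounds in the time optimal problem. Nor do we prove that the upper limit in (1.4) is a limit.

The ill-posedness of computing minimal norm null controls was observed numerically in [3] and analyzed in [1, 17]. The closest earlier results are those of Micu and Zuazua [14, 15]. For boundary control on an interval, they proved that the terminal value of the adjoint state lies in no Sobolev space of negative order for a dense class of data, which includes single Fourier modes. Theorem 7.1 extends their conclusion to all nonzero data and all dimensions, with an exponential rate. Liu, Lü and Zhang [13] showed that finite codimensionality, the usual sufficient condition for nontrivial multipliers, fails for the heat equation. That does not decide whether multipliers exist.

The number $\rho^2/4$ also appears in Miller's lower bound [16] for the cost of fast controls. That bound concerns the worst datum as $T\to0$, whereas here both $T$ and $y_0$ are fixed. Sharp upper bounds for the growth of observed solutions are due to Ervedoza and Zuazua [6]; see also [5]. For time optimal problems, Fattorini [7] proved the maximum principle for smooth targets when the control acts everywhere. Qualified principles for targets such as balls are given in [2], and maximum principles with generalized adjoint states for the target $\{0\}$ are given in [19]. Our results show that a generalized notion of adjoint state cannot be avoided for this target.

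Section 2 constructs the adjoint state and bounds it from above. Section 3 proves the uniqueness theorem for holomorphic controls. Sections 4 and 5 treat $(P_\infty)$ and $(P_M)$. The last two sections give applications to time optimal controls and to boundary controls.

## 2. Optimality conditions for the problem $(P_\infty)$

Let $A=-\Delta$ with $D(A)=H^2(\Omega)\cap H_0^1(\Omega)$. Let $\{e_k\}$ be an orthonormal basis of eigenfunctions, with eigenvalues $\lambda_k>0$. On the complexified space, the operators $e^{-zA}$ are contractions which are strongly continuous for $\operatorname{Re}z\ge0$ and holomorphic for $\operatorname{Re}z>0$. They are symmetric for the bilinear pairing $\langle f,g\rangle=\int_\Omega fg\,dx$. Solutions of evolution equations are mild solutions, and integrals between complex numbers are taken along segments.

We quote the following result; see [8, Proposition 3.2] and also [9, 12]. It holds for every nonempty open set $\omega\subset\Omega$.

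**Lemma 2.1.** *For each $r>0$ there is a constant $C_r$, with $C_r\le Ce^{C/r}$ for $r\le1$, such that*
$$
\|e^{-rA}\xi\|\le C_r\int_0^r\|\chi e^{-sA}\xi\|\,ds,\qquad\forall\,\xi\in L^2(\Omega).
$$
*Equivalently, each $\xi$ can be steered to zero in time $r$ by a control with $\|u(t)\|\le C_r\|\xi\|$ a.e.*

Solutions of the homogeneous heat equation are analytic in space, and $e^{-sA}$ is injective. Therefore
$$
\chi e^{-sA}\xi\ne0\qquad\text{for all }s>0\text{ and }\xi\ne0.\tag{2.1}
$$

**Proposition 2.1.** *The problem $(P_\infty)$ has a unique optimal pair $(\bar y,\bar u)$. There is a unique $\bar\varphi\in C([0,T);L^2(\Omega))$ such that*
$$
\bar\varphi'-A\bar\varphi=\beta\bar y,\qquad\bar u=\chi\bar\varphi\qquad\text{on }(0,T).
$$
*The number $\kappa$ in (1.4) is finite.*

*Proof.* The first assertion follows from Lemma 2.1 and strict convexity. Let $\varphi_1'-A\varphi_1=\beta\bar y$ with $\varphi_1(T)=0$. The gradient of $J$ at $\bar u$ is $\bar u-\chi\varphi_1$. It is orthogonal to the kernel of the map $u\mapsto\int_0^Te^{-(T-t)A}\chi u\,dt$. Hence it is the limit in $L^2(Q)$ of functions $\chi\psi_j$, where $\psi_j(t)=e^{-(T-t)A}\xi_j$.

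By Lemma 2.1, $\psi_j$ converges locally uniformly on $[0,T)$ to a solution $\psi$ of $\psi'=A\psi$, and $\|\psi(t)\|\le Ce^{C/(T-t)}$. We take $\bar\varphi=\varphi_1+\psi$. Uniqueness follows from (2.1). □

From now on we mostly use the reversed time $s=T-t$. If $u$ is a null control, then $Y(s)=y(T-s)$ and $v(s)=u(T-s)$ satisfy
$$
Y'=AY-\chi v,\qquad Y(0)=0.\tag{2.2}
$$
The differential equation means that $Y$ is continuous and
$$
Y(s)=e^{-(b-s)A}Y(b)+\int_s^be^{-(w-s)A}\chi v(w)\,dw\qquad\text{for }s\le b.\tag{2.3}
$$
With $\Phi(s)=\bar\varphi(T-s)$, the optimality system becomes
$$
Y'=AY-\chi\Phi,\qquad\Phi'=-A\Phi-\beta Y,\qquad Y(0)=0.\tag{2.4}
$$

The next bound is used only to show that our lower bound is sharp. Estimates of this kind are known [6]. We give a direct proof, which uses the Fourier transform and the Phragmén–Lindelöf principle in the spirit of [5].

**Proposition 2.2.** *If $\Omega\setminus\omega$ is compact and lies in a closed ball of radius $R$, then $\kappa\le R^2/4$.*

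*Proof.* Let the ball be centered at the origin, and let $R_1>R$. Since $\varphi_1$ is bounded, it suffices to estimate $\Psi(s)=\psi(T-s)$, with $\psi$ as above.

Choose $\eta\in C_c^\infty(\Omega\cap\{|x|<R_1\})$ with $0\le\eta\le1$ and $\eta=1$ near $\Omega\setminus\omega$. Then $p=\eta\Psi$ solves
$$
\partial_sp-\Delta p=F:=-2\operatorname{div}(\Psi\nabla\eta)+\Psi\Delta\eta\qquad\text{in }\mathbb R^n\times(0,T).
$$
Since $\nabla\eta$ is supported in $\omega$, we have $F\in L^2(0,T;H^{-1}(\mathbb R^n))$. For a unit vector $\theta$ and $z\in\mathbb C$, the spatial Fourier transform obeys
$$
|\widehat F(s,z\theta)|\le C(1+|z|)e^{R_1|\operatorname{Im}z|}\|\chi\Psi(s)\|.
$$
The entire function
$$
m_\theta(z)=e^{sz^2}\widehat p(s,z\theta)-\int_0^se^{\sigma z^2}\widehat F(\sigma,z\theta)\,d\sigma
$$
does not depend on $s\in(0,T]$. Thus $|m_\theta(z)|\le C_se^{2s|z|^2}$ for every small $s>0$. On the rays $\arg z=\pm\pi/4$, the choice $s=T$ gives
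$$
|m_\theta(z)|\le C(1+|z|)e^{R_1\operatorname{Re}z},
$$
uniformly in $\theta$. We apply the Phragmén–Lindelöf principle for functions of order two and minimal type to $m_\theta(z)e^{-R_1z}/(1+z)$. It extends this bound to $|\arg z|\le\pi/4$, and in particular to $z\ge0$.

Let $p_1$ solve $\partial_sp_1-\Delta p_1=F$ with $p_1(0)=0$. It is bounded in $L^2(\mathbb R^n)$, and we have shown that
$$
|\widehat p(s,\xi)-\widehat p_1(s,\xi)|\le C(1+|\xi|)e^{R_1|\xi|-s|\xi|^2},\qquad\xi\in\mathbb R^n.
$$
It follows that
$$
\|\Psi(s)\|\le Cs^{-n-1}e^{R_1^2/(4s)}+\|\chi\Psi(s)\|.
$$
The left side is nonincreasing and the last term is integrable. Averaging over $((1-\varepsilon)s,s)$ gives $\kappa\le R_1^2/(4(1-\varepsilon))$. Now let $\varepsilon\to0$ and $R_1\to R$. □

## 3. A uniqueness theorem for holomorphic null controls

We first recall a Gaussian bound at complex times. It is known (see [4]), and we include its short proof by Davies' method.

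**Lemma 3.1.** *If $\zeta\in C_c^\infty(\Omega)$ is supported in $\{d\ge\delta\}$, then*
$$
\|\chi e^{-zA}\zeta\|\le\exp\Big(-\frac{\delta^2}4\operatorname{Re}\frac1z\Big)\|\zeta\|\qquad\text{for }\operatorname{Re}z>0.
$$

*Proof.* Fix $|\vartheta|<\pi/2$ and $a>0$. Put $p(s)=\exp(-se^{i\vartheta}A)\zeta$ and $I(s)=\int_\Omega e^{-2ad}|p|^2dx$. Since $|\nabla d|\le1$,
$$
I'\le\int_\Omega e^{-2ad}\big(-2\cos\vartheta\,|\nabla p|^2+4a|p||\nabla p|\big)dx\le\frac{2a^2}{\cos\vartheta}I.
$$
Hence $\|\chi p(s)\|\le\exp(a^2s/\cos\vartheta-a\delta)\|\zeta\|$. Choose $a=\delta\cos\vartheta/(2s)$. □

For $r>0$, write
$$
S_r=\{z\in\mathbb C\,;\,0<\operatorname{Re}z<r,\ |\operatorname{Im}z|<r\}.
$$
For $\gamma\ge0$, let $\mathcal H(r,\gamma)$ be the set of all $v\in L^2(0,r;L^2(\Omega))$ that extend holomorphically to $S_r$ and satisfy
$$
\sup_{z\in S_r}e^{-\gamma'/\operatorname{Re}z}\|v(z)\|<\infty\qquad\text{for every }\gamma'>\gamma.
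$$

**Theorem 3.1.** *Let $v\in\mathcal H(r,\gamma)$, and let $Y$ solve (2.2) on $[0,r]$. If $G$ is a component of $\mathcal O$ with $\rho(G)^2>4\gamma$, then $Y=0$ in $G\times(0,r)$.*

*Proof.* Choose an open ball $U\subset G$ and numbers $\delta>0$, $\gamma'>\gamma$, $\varepsilon\in(0,1/2)$ such that
$$
d\ge\delta\ \text{ on }U,\qquad c:=\frac{\delta^2}{4(1+2\varepsilon)}-\gamma'>0.
$$
Fix $b\in(0,r)$ and $\zeta\in C_c^\infty(U)$.

*Step 1. Extension of the state.* By (2.3), the formula
$$
Y(z)=e^{-(b-z)A}Y(b)+(b-z)\int_0^1e^{-\theta(b-z)A}\chi v\big(z+\theta(b-z)\big)d\theta\tag{3.1}
$$
extends $Y|_{(0,b)}$ holomorphically to $S_r\cap\{\operatorname{Re}z<b\}$. Put $g(z)=\langle Y(z),\zeta\rangle$. Since $\chi A^j\zeta=0$ for all $j\ge0$, equation (2.2) gives
$$
g^{(j)}(z)=\langle Y(z),A^j\zeta\rangle\tag{3.2}
$$
for real $z$, and hence for complex $z$. Let $k(z)=\chi e^{-zA}\zeta$. By (3.1) and (3.2),
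$$
\begin{aligned}
g^{(j)}(z)={}&\langle Y(b),A^je^{-(b-z)A}\zeta\rangle\\
&+(-1)^j(b-z)\int_0^1\big\langle v(z+\theta(b-z)),\,k^{(j)}(\theta(b-z))\big\rangle\,d\theta.
\end{aligned}\tag{3.3}
$$

*Step 2. Gevrey bounds in a half-disc.* Let $z$ belong to
$$
\mathbb D=\{z\,;\,|z|<\varepsilon b,\ \operatorname{Re}z>0\}.
$$
The first term in (3.3) is bounded by $Cj!(2/b)^j$. For the second, put $\sigma=\theta b$. Then
$$
\operatorname{Re}\big(z+\theta(b-z)\big)\ge\sigma,\qquad|\theta(b-z)-\sigma|\le\varepsilon\sigma.
$$
On the disc $|w-\sigma|\le2\varepsilon\sigma$ we have $\operatorname{Re}(1/w)\ge1/((1+2\varepsilon)\sigma)$. Apply Lemma 3.1 and Cauchy's estimate on the circle of radius $\varepsilon\sigma$ about $\theta(b-z)$. The integrand in (3.3) is then bounded by
$$
Cj!\,(\varepsilon\sigma)^{-j}e^{-c/\sigma}\le C(j!)^2(c\varepsilon)^{-j}.
$$
Thus there is a constant $K$ such that
$$
|g^{(j)}(z)|\le K^{j+1}(j!)^2,\qquad z\in\mathbb D,\ j\ge0.\tag{3.4}
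$$

*Step 3. Quasianalyticity.* This step is the classical argument behind Watson's uniqueness theorem; compare [11]. By (3.2) and $Y(0)=0$, every derivative of $g$ tends to zero as $s\downarrow0$ along the real axis. Taylor's formula in the convex set $\mathbb D$, together with (3.4), yields $|g(z)|\le K^{j+1}j!\,|z|^j$ for all $j$. Dividing by $j!(2K|z|)^j$ and summing over $j$, we obtain
$$
|g(z)|\le2Ke^{-1/(2K|z|)},\qquad z\in\mathbb D.
$$
Hence $h(w)=g(1/w)$ is holomorphic on the closed half-plane $\operatorname{Re}w\ge w_0:=2/(\varepsilon b)$, where it satisfies $|h(w)|\le2Ke^{-|w|/(2K)}$. In particular,
$$
\int_{\mathbb R}\frac{\ln|h(w_0+i\tau)|}{1+\tau^2}\,d\tau=-\infty.
$$
A bounded holomorphic function with this property vanishes identically [10, Chapter III]. So $g=0$ on $(0,b)$.

Since $b$ and $\zeta$ were arbitrary, $Y=0$ in $U\times(0,r)$. Finally, $Y$ solves $\partial_sY+\Delta Y=0$ in $G\times(0,r)$. It is therefore analytic in space there, and it vanishes throughout $G$. □

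## 4. Blow-up of the adjoint state for the problem $(P_\infty)$

We now draw global conclusions from Theorem 3.1. The first will be used when the cost contains no state term.

**Proposition 4.1.** *Let $v:(0,\infty)\to L^2(\Omega)$ be real analytic, and bounded on $[1,\infty)$. Suppose that $v|_{(0,r)}\in\mathcal H(r,\gamma)$ with $4\gamma<\rho^2$, and that (2.2) has a solution $Y$ on $[0,r]$. Then*
$$
\int_0^\infty e^{-sA}\chi v(s)\,ds=0.
$$

*Proof.* By Theorem 3.1, $Y=0$ in $G\times(0,r)$ for some component $G$ of $\mathcal O$. The function
$$
X(s)=\int_s^\infty e^{-(\sigma-s)A}\chi v(\sigma)\,d\sigma
$$
is bounded and continuous on $[0,\infty)$, and it satisfies (2.3). It is real analytic near each $s_0>0$, by formula (3.1) with $b$ slightly larger than $s_0$.

The difference $Z=X-Y$ solves $Z'=AZ$ on $[0,r]$, so
$$
Z(s)=\sum_ke^{\lambda_ks}(X(0),e_k)e_k.\tag{4.1}
$$
Let $s_*\in[r,\infty]$ be the supremum of those $s$ for which this series converges in $L^2(\Omega)$. The series defines a real analytic function on $(0,s_*)$. By analytic continuation, $Z=X$ in $G\times(0,s_*)$. Since $Z^{(j)}=A^jZ$, Lemma 2.1 with $G$ in place of $\omega$ gives
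$$
\|A^jZ(s)\|\le C_{s'-s}\int_s^{s'}\|X^{(j)}(\sigma)\|\,d\sigma,\qquad0<s<s'<s_*,\quad j\ge0.\tag{4.2}
$$

Suppose that $s_*<\infty$. There is $a\in(0,s_*)$ such that $\|X^{(j)}\|\le Cj!a^{-j}$ on $[s_*/2,s_*]$ for all $j$. Taking $s=s_*-a/2$ and $s'=s_*-a/4$ in (4.2), we find
$$
\sum_j\frac{(3a/4)^j}{j!}\|A^jZ(s)\|<\infty.
$$
Thus (4.1) converges at $s+3a/4>s_*$, which is impossible.

Hence $s_*=\infty$. Now (4.2), with $j=0$ and $s'=s+1$, shows that $Z$ is bounded on $(0,\infty)$. By (4.1), $X(0)=0$. □

When $\beta>0$, the adjoint state depends on the state and has no obvious extension to $(0,\infty)$. We therefore need a second argument.

**Proposition 4.2.** *Let $\beta\ge0$. Let $Y\in C([0,r];L^2(\Omega))$ and $\Phi\in C((0,r];L^2(\Omega))$ solve (2.4), with $\chi\Phi\in L^2(0,r;L^2(\Omega))$. Suppose that*
$$
\gamma:=\limsup_{s\downarrow0}s\ln^+\|\Phi(s)\|<\rho(G)^2/4
$$
*for every component $G$ of $\mathcal O$. Then $Y=\Phi=0$ on $(0,r]$.*

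*Proof.* We may assume $r\le1/(3+3\beta)$. The general case follows by repeating the argument on consecutive intervals, with $\gamma=0$ after the first.

*Step 1. The state vanishes outside $\omega$.* For $0<\varepsilon<r$, consider pairs $(p,q)$ of $L^2(\Omega)$-valued functions that are continuous on the rectangle $\{\varepsilon\le\operatorname{Re}z\le r,\ |\operatorname{Im}z|\le r\}$ and holomorphic inside it. Use the norm $\sup\|p\|+\sup\|q\|$, and define $(p,q)\mapsto(\tilde p,\tilde q)$ by
$$
\begin{aligned}
\tilde p(z)&=e^{-(r-z)A}Y(r)+\int_z^re^{-(w-z)A}\chi q(w)\,dw,\\
\tilde q(z)&=e^{-(z-\varepsilon)A}\Phi(\varepsilon)-\beta\int_\varepsilon^ze^{-(z-w)A}p(w)\,dw.
\end{aligned}
$$
All the exponentials are contractions, and the segments have length at most $\sqrt2\,r$. So this map has Lipschitz constant less than $1/2$.

The same formulas define a contraction on pairs of continuous functions on $[\varepsilon,r]$, whose fixed point is $(Y,\Phi)$. The complex fixed point therefore extends $(Y,\Phi)$. These extensions agree for different $\varepsilon$. Thus $Y$ and $\Phi$ are holomorphic in $S_r$, and
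$$
\|\Phi(z)\|\le2\big(\|Y(r)\|+\|\Phi(\operatorname{Re}z)\|\big).
$$
Hence $\chi\Phi\in\mathcal H(r,\gamma)$, and Theorem 3.1 gives $Y=0$ in $\mathcal O\times(0,r)$.

Since $Y$ is differentiable, (2.4) implies that $Y(s)\in D(A)$ for $0<s<r$. So $Y(s)$ belongs to
$$
\mathcal V=\{w\in D(A)\,;\,w=0\text{ in }\mathcal O\}.
$$
By (A),
$$
\chi w=w\quad\text{and}\quad\chi Aw=Aw,\qquad\forall\,w\in\mathcal V.\tag{4.3}
$$

*Step 2. Expansion of the state.* The space $\mathcal V$ is closed in $D(A)$ and compactly embedded in $L^2(\Omega)$. Its closure in $L^2(\Omega)$ therefore has an orthonormal basis $\{w_j\}\subset\mathcal V$ with
$$
(Aw_j,Aw)=\alpha_j^2(w_j,w)\quad\forall\,w\in\mathcal V,\qquad0<\alpha_j\to\infty.
$$
Put $c_j=(Y,w_j)$ and $\nu_j=(\alpha_j^2+\beta)^{1/2}$. By (2.4) and (4.3), $c_j'=(Y,Aw_j)-(\Phi,w_j)$ and
$$
c_j''=(AY-\chi\Phi,Aw_j)+(\Phi,Aw_j)+\beta c_j=\nu_j^2c_j.
$$
As $c_j(0)=0$, we have $c_j(s)=a_j(e^{\nu_js}-e^{-\nu_js})$. Bessel's inequality at $s=r$ gives $\sum_ja_j^2e^{2\nu_jr}<\infty$. Consequently
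$$
Y(s)=Z(s)-Z(-s),\qquad Z(z)=\sum_ja_je^{\nu_jz}w_j,
$$
where $Z$ is bounded and holomorphic for $\operatorname{Re}z<r$.

*Step 3. Separation of the two parts.* The function
$$
\Psi(z)=-\beta\int_0^\infty e^{-\sigma A}Z(z-\sigma)\,d\sigma
$$
is also bounded and holomorphic for $\operatorname{Re}z<r$, and $\Psi'=-A\Psi-\beta Z$. Thus $W=\Phi-\Psi$ solves $W'(s)=-AW(s)+\beta Z(-s)$ on $(0,r)$. With $b=r/4$, the formula
$$
W(z)=e^{-(z-b)A}W(b)+\beta\int_b^ze^{-(z-w)A}Z(-w)\,dw
$$
extends $W$ holomorphically to $\operatorname{Re}z>b$, with $\|W(z)\|\le C(1+|z|)$.

For $\xi\in D(A)$ and $z\in(b,r)$, the first equation in (2.4) reads
$$
\langle Z'(z)+\chi\Psi(z),\xi\rangle-\langle Z(z),A\xi\rangle
=-\langle Z'(-z)+\chi W(z),\xi\rangle-\langle Z(-z),A\xi\rangle.\tag{4.4}
$$
The left side is holomorphic for $\operatorname{Re}z<r$, is bounded for $\operatorname{Re}z\le r/2$, and tends to zero as $z\to-\infty$. The right side is holomorphic for $\operatorname{Re}z>b$ and grows at most linearly. Together they define an entire function. By Liouville's theorem it is affine, and its limit at $-\infty$ forces it to be zero. So the left side of (4.4) vanishes for $\operatorname{Re}z<r$.

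*Step 4. Positivity.* Suppose that some $a_j\ne0$. Let $\nu$ be the smallest $\nu_j$ with $a_j\neq0$, and put
$$
\alpha=(\nu^2-\beta)^{1/2}>0,\qquad w=\sum_{\nu_j=\nu}a_jw_j\in\mathcal V\setminus\{0\}.
$$
Multiply the left side of (4.4) by $e^{-\nu z}$ and let $z\to-\infty$ along the real axis. This gives
$$
(A-\nu)w+\beta\chi(A+\nu)^{-1}w=0.
$$
Take the inner product with $(A-\alpha)w$. By (4.3), the factor $\chi$ can then be omitted. Since $\nu^2-\beta=\alpha^2$, we get
$$
0=\sum_k(\lambda_k-\alpha)\Big(\lambda_k-\nu+\frac\beta{\lambda_k+\nu}\Big)(w,e_k)^2
=\sum_k\frac{(\lambda_k-\alpha)^2(\lambda_k+\alpha)}{\lambda_k+\nu}(w,e_k)^2.
$$
Thus $Aw=\alpha w$. An eigenfunction cannot vanish on the open set $\mathcal O$, so this is a contradiction.

Therefore $Y=0$. Then $\chi\Phi=0$ and $\Phi'=-A\Phi$, and (2.1) gives $\Phi=0$. □

We can now prove the main result of the paper.

**Theorem 4.1.** *Assume (A), and let $\beta\ge0$ and $y_0\in L^2(\Omega)\setminus\{0\}$. The adjoint state $\bar\varphi$ of $(P_\infty)$ and its exponent $\kappa$ have the following properties.*

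*(i) $0<\kappa<\infty$. In particular, $\bar\varphi$ has no terminal value in $L^2(\Omega)$, or in the dual of $D(A^j)$ for any $j\in\mathbb N$.*

*(ii) If $\beta=0$, or if $\mathcal O$ is connected, then $\kappa\ge\rho^2/4$.*

*(iii) If $\Omega\setminus\omega$ is a closed ball of radius $R$, then $\kappa=R^2/4$.*

*Proof.* The optimal solution of (2.4) has $Y(T)=y_0\ne0$. By Proposition 4.2, there is a component $G$ with $\kappa\ge\rho(G)^2/4>0$. Finiteness was shown in Proposition 2.1. A terminal value in the dual of $D(A^j)$ would give $\|\bar\varphi(t)\|\le C(T-t)^{-j}$, and so $\kappa=0$. This proves (i), and also (ii) for connected $\mathcal O$.

Now let $\beta=0$, and suppose that $4\kappa<\rho^2$. The solution $\Phi$ of $\Phi'=-A\Phi$ extends holomorphically to $\operatorname{Re}z>0$, with $\|\Phi(z)\|=\|\Phi(\operatorname{Re}z)\|$. So Proposition 4.1 applies to $v=\chi\Phi$, which belongs to $L^2(0,\infty;L^2(\Omega))$. Taking the inner product of its conclusion with $\Phi(\varepsilon)$, we obtain
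$$
\int_0^\infty(v(s),v(s+\varepsilon))\,ds=0\qquad\text{for all }\varepsilon>0.\tag{4.5}
$$
Letting $\varepsilon\to0$ gives $v=0$. Then $e^{-TA}y_0=0$, which is false. This proves (ii).

In case (iii), $\mathcal O$ is connected and $\rho=R$. So (ii) and Proposition 2.2 give the equality. □

**Remark 4.1.** For $\beta=0$, write $\bar\varphi(t)=\sum_kb_ke^{-\lambda_k(T-t)}e_k$. By Weyl's law, a bound $|b_k|\le Ce^{R\sqrt{\lambda_k}}$ with $R>0$ implies $\kappa\le R^2/4$. Hence, for every $y_0\ne0$,
$$
\limsup_{k\to\infty}\lambda_k^{-1/2}\ln|b_k|\ge\rho.
$$

## 5. Nonexistence of multipliers for the problem $(P_M)$

Let $M<\infty$. We first show that a large control bound cannot be saturated throughout a final time interval.

**Lemma 5.1.** *There is $L_*>0$, depending only on $\Omega,\omega,T,\beta$, with the following property. If $y_0\ne0$ and $M\ge L_*\|y_0\|$, then $(P_M)$ has a unique optimal control $\bar u$, and*
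$$
\limsup_{\varepsilon\downarrow0}\frac1\varepsilon\int_{T-\varepsilon}^T\|\bar u(t)\|^2dt\le\frac{M^2}4.\tag{5.1}
$$

*Proof.* By homogeneity, we may take $\|y_0\|=1$. The constants below are independent of $y_0$ and $M$.

If $M\ge C_T$, Lemma 2.1 supplies an admissible control of bounded cost. So there is a unique optimal pair, and $J(\bar u)\le C$. Parabolic regularity gives
$$
\sup_{[0,T]}\|\bar y\|+\|\bar y'\|_{L^2(T/4,T;L^2(\Omega))}\le C.
$$
Choose $t_0\in(T/4,T/2)$ at which $\bar y$ is differentiable and $\|\bar y'(t_0)\|\le C$. For all sufficiently small $\varepsilon>0$, the vector
$$
\xi_\varepsilon=\varepsilon^{-1}\big[\bar y(t_0)-(1-\varepsilon)\bar y(t_0+\varepsilon)\big]
$$
satisfies $\|\xi_\varepsilon\|\le C$. By Lemma 2.1, there are a control $v_\varepsilon$ and a corresponding state $p_\varepsilon$ on $[t_0,T]$ with $p_\varepsilon(t_0)=\xi_\varepsilon$, both vanishing after $t_0+T/4$. They are bounded in $L^\infty(t_0,T;L^2(\Omega))$ by a constant $K_1$.

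Suppose that $M\ge K_1$, and define
$$
u_\varepsilon(t)=\begin{cases}\bar u(t),&0<t<t_0,\\(1-\varepsilon)\bar u(t+\varepsilon)+\varepsilon v_\varepsilon(t),&t_0<t<T-\varepsilon,\\0,&T-\varepsilon<t<T.\end{cases}
$$
Then $u_\varepsilon\in\mathcal K_M$. On the middle interval its state is $(1-\varepsilon)\bar y(t+\varepsilon)+\varepsilon p_\varepsilon(t)$, which vanishes at $T-\varepsilon$. So $u_\varepsilon$ is admissible.

Convexity of the integrand gives $J(u_\varepsilon)\le J(\bar u)+K_2\varepsilon$. Since $J$ is quadratic and $J'(\bar u)(u_\varepsilon-\bar u)\ge0$,
$$
\int_{T-\varepsilon}^T\|\bar u\|^2dt\le\|u_\varepsilon-\bar u\|_{L^2(Q)}^2\le2\big(J(u_\varepsilon)-J(\bar u)\big)\le2K_2\varepsilon.
$$
It suffices to take $L_*=\max\{C_T,K_1,\sqrt{8K_2}\}$. □

**Theorem 5.1.** *Assume (A), and let $\beta\ge0$, $y_0\ne0$ and $L_*\|y_0\|\le M<\infty$. Then $(P_M)$ has no pair of multipliers, whether qualified or not.*

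*Proof.* Suppose that $(\lambda,\mu)\neq(0,0)$ satisfies (1.2) and (1.3). If $\lambda=0$, then $\chi\varphi(t)\ne0$ for all $t<T$, by (2.1). So (1.3) forces $\|\bar u(t)\|=M$ a.e., contrary to (5.1).

We may therefore take $\lambda=1$. Then (1.3) says that $\bar u$ is the projection of $\chi\varphi$ onto $\mathcal K_M$. As in [18, Proposition 2.1],
$$
\bar u(t)=\frac{\chi\varphi(t)}{\max\{1,\|\chi\varphi(t)\|/M\}}.
$$
This function is continuous on $[0,T]$, so (5.1) gives $\|\bar u(T)\|\le M/2$. Hence $\bar u=\chi\varphi$ near $T$. Proposition 4.2, with $\gamma=0$, shows that $\bar y=\varphi=0$ near $T$.

Let $t_*\geq0$ be the smallest time such that $\bar y=\varphi=0$ on $[t_*,T]$. If $t_*>0$, then $\bar u=\chi\varphi$ near $t_*$. Proposition 4.2, applied at $t_*$, then contradicts minimality. So $t_*=0$ and $y_0=0$, which is false. □

This has a direct consequence for the approximation used in [18].

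**Corollary 5.1.** *Assume (A). Let $n\le3$, $\beta=1$, $y_0\in D(A)\setminus\{0\}$ and $M=L\|y_0\|$ with $L\ge L_*$. Let $(1,\mu^m)$ be multipliers for the problem in which $y(T)=0$ is replaced by $\|y(T)\|\le1/m$. Then $\|\mu^m\|\to\infty$.*

*Proof.* By [18, Theorem 7.1], the relaxed optimal controls converge to $\bar u$ strongly in $L^2(Q)$. If $\|\mu^m\|$ did not tend to infinity, a subsequence would converge weakly to some $\mu$. The corresponding adjoint states would converge weakly in $L^2(Q)$ to the solution of (1.2) with $\lambda=1$. The variational inequality (1.3) would pass to the limit, contradicting Theorem 5.1. □

## 6. An application to time optimal null controls

For $y_0\ne0$ and $0<M<\infty$, let $T^*(M)$ be the least time in which (1.1) can be steered to zero with $\|u(t)\|\le M$ a.e. It is finite by free decay and Lemma 2.1, it is attained by weak compactness, and it is positive. It is clearly nonincreasing in $M$.

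Write $T=T^*(M)$, and let $(y^*,u^*)$ be an optimal pair. We call $\mu\in L^2(\Omega)\setminus\{0\}$ a *multiplier* if $\varphi(t)=-e^{-(T-t)A}\mu$ satisfies
$$
(u^*(t),\chi\varphi(t))=\max_{\|w\|\le M}(w,\chi\varphi(t))\qquad\text{for a.e. }t\in(0,T).
$$
It is *qualified* if the Hamiltonian $H=(\Delta y^*+\chi u^*,\varphi)$ is a positive constant, which can then be normalized to one.

Let $\mu$ be a multiplier. Put $\Phi(s)=-e^{-sA}\mu$ and $f(s)=\|\chi\Phi(s)\|$. By (2.1), $f(s)>0$ for $s>0$. The reversed optimal control is therefore the restriction to $(0,T)$ of
$$
v(s)=M\chi\Phi(s)/f(s),\qquad s>0.\tag{6.1}
$$

**Lemma 6.1.** *For every multiplier $\mu$, the Hamiltonian is constant and equals $M\|\chi\mu\|$.*

*Proof.* Let $Y(s)=y^*(T-s)$. For every solution of $\Psi'=-A\Psi$, equation (2.2) gives
$$
(Y,\Psi)'=-(v,\chi\Psi).\tag{6.2}
$$
Taking $\Psi=\Phi'$ shows that $H=Mf+(Y,\Phi')$ is constant. It remains to prove that $(Y(s),\Phi'(s))\to0$ as $s\downarrow0$. By Taylor's formula,
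$$
s\,(Y(s),\Phi'(s))=(Y(s),\Phi(2s)-\Phi(s))-\int_0^s(s-\tau)\,(Y(s),\Phi''(s+\tau))\,d\tau.
$$
By (6.2) and $Y(0)=0$, the first term on the right is bounded by
$$
M\int_0^s\|\Phi(\sigma+s)-\Phi(\sigma)\|\,d\sigma=o(s).
$$
For the second, integrate (6.2) over $(s,T)$ with $\Psi=\Phi''(\cdot+\tau)$. Since $\sigma^2\|\Phi''(\sigma)\|\to0$ as $\sigma\downarrow0$,
$$
|(Y(s),\Phi''(s+\tau))|\le C+M\int_s^T\|\Phi''(\sigma)\|\,d\sigma=o(1/s),
$$
uniformly in $\tau\ge0$. So the second term is also $o(s)$. □

**Theorem 6.1.** *Assume (A), and let $y_0\in L^2(\Omega)\setminus\{0\}$.*

*(i) For every $M>0$, no time optimal null control has a qualified multiplier.*

*(ii) If $T^*$ is differentiable at $M$, then no time optimal null control has a multiplier. This is the case for almost every $M>0$.*

*Proof.* (i) Suppose that $\mu$ is qualified. By Lemma 6.1, $\chi\mu\ne0$. The function
$$
q(z)=\langle\chi\Phi(z),\Phi(z)\rangle
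$$
is holomorphic for $\operatorname{Re}z>0$ and continuous for $\operatorname{Re}z\ge0$, with $q(0)=\|\chi\mu\|^2>0$. For some $r\in(0,T)$ we thus have $\operatorname{Re}q\ge q(0)/2$ on $S_r$. Hence $Mq^{-1/2}\chi\Phi$ is a bounded holomorphic extension of (6.1) to $S_r$.

Moreover, $v$ is bounded and real analytic on $(0,\infty)$. Proposition 4.1 with $\gamma=0$ gives $\int_0^\infty e^{-sA}v\,ds=0$. Taking the inner product with $-\mu$ yields $M\int_0^\infty f\,ds=0$, which is impossible.

(ii) Suppose that a multiplier exists. By (i) and Lemma 6.1, $H=0$. The function
$$
h(s)=M\int_0^sf(\sigma)\,d\sigma+(y_0,\Phi(s))
$$
is smooth and bounded on $(0,\infty)$. By (6.2), $h(T)=0$, and we also have $h'(T)=H=0$. Therefore $h(s)\le C(s-T)^2$ for all $s\ge T$.

Let $0<M'<M$ and $T'=T^*(M')\ge T$. Apply (6.2), with $\Psi=\Phi$, to a reversed optimal pair for the bound $M'$. This gives $-(y_0,\Phi(T'))\le M'\int_0^{T'}f\,ds$. Consequently,
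$$
(M-M')\int_0^Tf\,ds\le h(T')\le C\big(T^*(M')-T^*(M)\big)^2.
$$
So $T^*$ has no finite derivative at $M$. The last assertion follows because a monotone function is differentiable almost everywhere. □

## 7. An application to boundary null controls

Finally, we treat the setting of [14, 15] in arbitrary dimension. Let $\Gamma\subset\partial\Omega$ be nonempty and relatively open, and consider
$$
\partial_ty-\Delta y=0\ \text{ in }Q,\qquad y=\chi_\Gamma u\ \text{ on }\partial\Omega\times(0,T),\qquad y(0)=y_0.
$$
Let $B^*:D(A)\to L^2(\Gamma)$ be minus the outward normal derivative on $\Gamma$. Its adjoint $B$ is bounded from $L^2(\Gamma)$ to $D(A)'$, and the equation reads $y'+Ay=Bu$ in $D(A)'$. The boundary observability inequality [9, 12] states that, for each $r>0$,
$$
\|e^{-rA}\xi\|^2\le C(r)\int_0^r\|B^*e^{-sA}\xi\|_{L^2(\Gamma)}^2\,ds,\qquad\xi\in D(A).
$$
As in Proposition 2.1, it follows that the null control of minimal $L^2$ norm is $B^*\bar\varphi$, where $\bar\varphi\in C([0,T);L^2(\Omega))$ solves $\bar\varphi'=A\bar\varphi$. Let $d_\Gamma$ be the path distance to $\Gamma$ within $\Omega$, and put $\rho_\Gamma=\sup_\Omega d_\Gamma$.

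**Theorem 7.1.** *For every $y_0\in L^2(\Omega)\setminus\{0\}$, the adjoint state of the boundary null control of minimal $L^2$ norm satisfies*
$$
\limsup_{t\uparrow T}\,(T-t)\ln\|\bar\varphi(t)\|\ge\rho_\Gamma^2/4.
$$

*Proof.* Define $\kappa$ by (1.4), and suppose that $4\kappa<\rho_\Gamma^2$. Extend $\Phi(s)=\bar\varphi(T-s)$ to $\operatorname{Re}z>0$, and set $v=B^*\Phi$. For $s=\operatorname{Re}z$ and $0<\varepsilon<1$,
$$
\|v(z)\|_{L^2(\Gamma)}\le C\|A\Phi(s)\|\le C(\varepsilon s)^{-1}\|\Phi((1-\varepsilon)s)\|.
$$
So $v$ satisfies the conditions defining $\mathcal H(T,\kappa)$, with values in $L^2(\Gamma)$.

Choose $\delta,a>0$ and an open ball $U\subset\Omega$ such that $\delta^2>4\kappa$ and $d_\Gamma\ge\delta+a$ on $U$. With $N=\{x\in\Omega\,;\,d_\Gamma(x)<a\}$, local elliptic regularity gives
$$
\|B^*\xi\|_{L^2(\Gamma)}\le C\big(\|\xi\|_{L^2(N)}+\|A\xi\|_{L^2(N)}\big),\qquad\xi\in D(A).
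$$
Let $\zeta\in C_c^\infty(U)$. Applying Lemma 3.1, with $N$ in place of $\omega$, to $\zeta$ and $A\zeta$, we obtain
$$
\|B^*e^{-zA}\zeta\|_{L^2(\Gamma)}\le C\exp\Big(-\frac{\delta^2}4\operatorname{Re}\frac1z\Big).
$$
Also $B^*A^j\zeta=0$ for all $j$. Thus Steps 1–3 in the proof of Theorem 3.1 apply with $Bv$ in place of $\chi v$, with $k(z)=B^*e^{-zA}\zeta$, and with the reversed state $Y$ taking values in $D(A)'$. They give $\langle Y(s),\zeta\rangle=0$ for $0<s<T$.

Now put
$$
X(z)=\int_0^\infty e^{-\sigma A}Bv(z+\sigma)\,d\sigma,\qquad Z(z)=e^{-(T-z)A}\big(X(T)-y_0\big).
$$
Then $Y=X-Z$ on $[0,T]$. The function $X$ is holomorphic for $\operatorname{Re}z>0$, is bounded for $\operatorname{Re}z\ge T/2$, and tends to zero as $z\to+\infty$. The function $Z$ is bounded and holomorphic for $\operatorname{Re}z<T$.

Since $\langle X,\zeta\rangle=\langle Z,\zeta\rangle$ on $(0,T)$, Liouville's theorem shows that both vanish. Hence $Z=0$ in $U\times(0,T)$, and $Z\equiv0$ by analyticity in space. So $X(0)=0$. Pairing this with $\Phi(\varepsilon)$ gives (4.5) in $L^2(\Gamma)$. As before, $v=0$ and then $y_0=0$, a contradiction. □
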